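# A rate–distortion perspective: The limits of relative centrality on concentric Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative centrality (Mukherjee & Zhang [ICLR 2025]) aims to rank the core of every community of a graph above the peripheries. Its guarantee is proved in a block model of degree $k=\omega(\log n)$, and an analogue for the $k$-nearest-neighbor graph of the *concentric Gaussian mixture model* was left open. We show that the analogue is false in general, and determine the dimensions in which the cores are found.

Our setting has two communities, $n$ points in each core and periphery, fixed variances, and centers at distance $\Theta(\sqrt d)$. Let $\theta$ be a community's periphery-to-core variance ratio, and let $k\to\infty$ be at most polylogarithmic. One-step relative centrality finds that community's core when $d$ lies within $\Theta(\sqrt{\ln n\ln k})$ of
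$$d^*=\frac{2\ln n}{\ln\big(\theta/(\theta-1)\big)},$$
the dimension at which the core is an optimal Shannon codebook for the periphery. We obtain the sharp constant in the width of this window. Outside it, the expected AUROC tends to $1/2$. With any fixed number $t\ge2$ of initial steps, and zero centrality scored as zero, it tends to $1/2$ in every dimension.

For $d=o(\log n)$ the lower bound extends to every score of bounded radius. For $d\gg\log n$ and sufficiently separated centers, one-step relative centrality has the threshold $k=n^{1/(2\theta+1)+o(1)}$, while a different score of radius two finds the cores even with $k=1$.

## 1 Introduction

Unsupervised analysis of vector data often begins by replacing the data with its directed $k$-nearest-neighbor ($k$-NN) graph. When each community has a dense center and a diffuse outer part, it is useful to extract the centers first, since they are easier to cluster. The extraction should be balanced, so that no community disappears.

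Mukherjee and Zhang [MZ24] formalized this task through the *multi-core periphery with communities* (MCPC) structure. They proposed *relative centrality*, which divides the centrality of a vertex by that of its more central neighbors. In a block model with $k=\omega(\log n)$ and few inter-core edges, they proved that their algorithm N-Rank gives almost every core vertex a score of $1-o(1)$.

Their applications, however, concern $k$-NN graphs. They model these by the *concentric Gaussian mixture model* (GMM), in which the core and the periphery of a community are Gaussians with a common center. Their first open question asks for similar proofs in this model.

### 1.1 Contributions

We work with equal block sizes, fixed variances and centers at distance $\Theta(\sqrt d)$, and we let $n\to\infty$.

1. For polylogarithmic $k\to\infty$, we find the sharp window of dimensions in which relative centrality with fixed parameters detects a core.
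2. For $d=o(\log n)$ and at most polylogarithmic $k$, we show that no score of bounded radius beats a random ranking.
3. For $d\gg\log n$ and separated centers, we find the exact exponent of $k$ that one-step relative centrality needs, and give a balanced ranking that works for all $k=n^{o(1)}$.

We discuss these in turn and then review earlier work.

**1. A single window.** Each community has its own critical dimension, set by its variance ratio. One-step relative centrality has AUROC near $1$ for that core inside the window, and near $1/2$ on both sides of it (Theorem 2.4). Two communities with different ratios have disjoint windows. No dimension and no fixed choice of parameters then gives overall AUROC above $3/4+o(1)$, and inside either window the top of the ranking has vanishing balancedness (Corollary 2.5).

**2. Low dimension.** The unweighted $k$-NN graph does not record scale. When $d=o(\log n)$, a core vertex and a periphery vertex have asymptotically the same neighborhood distribution. Changing the local rule therefore cannot help (Theorem 2.6).

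**3. High dimension.** Here every edge ends in the core of its own community, so the MCPC structure is as strong as equal block sizes allow. Yet almost all core vertices have in-degree zero until $k$ is polynomial in $n$. The cores can still be recognized, because their vertices point to larger hubs than periphery vertices do (Theorem 2.7).

**Comparison with existing work.** The proofs in [MZ24] concern the block model. The later ranking guarantee of CoreSPECT [MBZ25] takes the true density as input.

Nearest-neighbor hubs in high dimension go back to Newman, Rinott and Tversky [NRT83]; see also [RNI10]. Shigeto et al. [SSH+15] argued that hubness decreases when the data have smaller variance than the queries. The closest result on graphs is due to Chen [Che26]. For one Gaussian sample with $d\asymp\log n$, she finds the limiting norm of a nearest neighbor and the growth of shared-neighbor counts, and applies them to two-sample tests with vanishing scale differences. The single-block case of our Lemma A.3 is a quantitative form of that norm shift. The window arises from two blocks with a fixed variance ratio.

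The mechanism that locates the window comes from lossy compression. By the "favorite type" theorems [ZR01, KZ06], the matching word of a random codebook is atypical unless the codebook distribution is optimal. Our changes of measure are standard in that literature; see [ZTM19] for Gaussian codebooks. We add a second-order estimate of how many codewords are selected at all, which gives the sharp width.

The difficulty of reading density from an unweighted $k$-NN graph is discussed in [vLA13]. In fixed dimension our argument is the usual Poisson approximation, as in [PY03]. A different coupling is needed to reach all $d=o(\log n)$.

## 2 Core-ranking in the concentric GMM

**Definition 2.1 (Concentric GMM, after [MZ24]).** Fix $\Delta>0$ and variances $0<\sigma_{\ell,1}<\sigma_{\ell,0}$ for $\ell\in\{0,1\}$. Put $\theta_\ell=\sigma_{\ell,0}/\sigma_{\ell,1}$. Let $\mathbf c_0,\mathbf c_1\in\mathbb R^d$ satisfy $|\mathbf c_0-\mathbf c_1|^2=\Delta d$. The *block* $V_{\ell,j}$ consists of $n$ points drawn from $N(\mathbf c_\ell,\sigma_{\ell,j}I_d)$, all points being independent. Community $\ell$ has *core* $V_{\ell,1}$ and *periphery* $V_{\ell,0}$. The graph $G$ has an edge from each of the $4n$ points to each of its $k$ nearest other points. Both $d$ and $k$ may depend on $n$.

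Write $E(S,T)$ for the number of edges from $S$ to $T$, and put $\mathsf{CC}(S)=(E(\bar S,S)-E(S,\bar S))/E(S,V)$. The graph has an $(\alpha,\beta)$-MCPC structure if, for each community,

- at least half of its out-edges stay inside it;
- $\mathsf{CC}(V_{\ell,1})>\mathsf{CC}(V_{\ell,0})+\alpha$;
- the fraction of its core's edges entering the other core is at most $\beta$ times the fraction of its own edges entering the other community.

**Definition 2.2 (Performance metrics).** Let $F$ be a score on the vertices. Choose $u$ uniformly from $V_{\ell,1}$ and $u'$ uniformly from $V_{0,0}\cup V_{1,0}$. The expected AUROC of core $\ell$ is
$$\mathcal A_\ell(F)=\Pr[F(u)>F(u')]+\tfrac12\Pr[F(u)=F(u')],$$
where the probability includes the choice of $G$. The overall value is $(\mathcal A_0+\mathcal A_1)/2$. The *balancedness* $\mathcal B_\rho$ is the smaller divided by the larger of the numbers of vertices from the two cores in the top $\rho$ fraction of the ranking.

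**The algorithms.** Let $F^{(t)}(v)$ count the directed walks of length $t$ ending at $v$. A *relative step* replaces a score $F(v)$ by
$$F(v)\big/\operatorname{average}_{u\in S_v}F(u),$$
where $S_v$ consists of $v$ and those vertices reachable from $v$ in at most $p$ steps that have a larger score. M-Rank$(t,p,q)$ applies $q+1$ relative steps to $F^{(t)}$. It includes N-Rank, N2-Rank and RN-Rank.

We orient the ratio as in Algorithm 1 of [MZ24] and set $0/0=0$. This convention matters only for $t\ge2$, since an out-neighbor always has positive in-degree.

**Definition 2.3 (Local and supported scores).** A score is *$r$-local* if $F(v)$ is a function of the isomorphism type of the rooted directed graph induced within undirected distance $r$ of $v$. The function may depend on all model parameters.

Let $U_t=\{v:F^{(t)}(v)>0\}$. A score is *$t$-supported* if it takes one common value outside $U_t$ and strictly larger values on $U_t$.

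M-Rank$(t,p,q)$ is $(t+p(q+1))$-local and $t$-supported, and we use nothing else about it. Degree, Katz centrality and PageRank with uniform teleportation are $1$-supported.

### 2.1 The window, via random codebooks

We start with intuition; all proofs are in Appendix A. Scale a core to variance $1$. A nearest neighbor of $x$ in this core resembles $\gamma x+\sqrt{1-\gamma}\,Z$, where $Z$ is standard Gaussian and $\gamma\in(0,1)$ is determined by $\ln n/d$. If $x$ comes from the periphery, the neighbor has variance $1-\gamma+\gamma^2\theta$.

Unless this variance is close to $1$, the edges land on a small set of core points of atypical norm. It equals $1$ when $\gamma=1/\theta$, which happens when $\ln n/d$ equals
$$R_\ell=\tfrac12\ln\frac{\theta_\ell}{\theta_\ell-1}.$$
This is the Gaussian rate–distortion function of the periphery at distortion $\sigma_{\ell,0}-\sigma_{\ell,1}$. Define
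$$d_\ell^*=\frac{\ln n}{R_\ell},\qquad \delta_\ell=\frac{\sqrt{4\theta_\ell^2-6\theta_\ell+3}}{(\theta_\ell-1)R_\ell}\sqrt{d_\ell^*\ln k}.$$

**Theorem 2.4 (The rate–distortion window).** Let $1\le k\le(\ln n)^{O(1)}$ and let $d=d(n)\ge1$ be arbitrary. Fix $t,p\ge1$, $q\ge0$ and $\varepsilon\in(0,1)$, and let $F$ be M-Rank$(t,p,q)$.

i) If $t=1$ and $k\to\infty$, then
$$\mathcal A_\ell(F)\to\begin{cases}1&\text{if }|d-d_\ell^*|\le(1-\varepsilon)\delta_\ell,\\[2pt] 1/2&\text{if }|d-d_\ell^*|\ge(1+\varepsilon)\delta_\ell.\end{cases}$$

ii) If $t=1$, $k$ is bounded and $|d-d_\ell^*|/\sqrt{\ln n}\to\infty$, then $\mathcal A_\ell(F)\to1/2$.

iii) If $t\ge2$, then $\mathcal A_\ell(F)\to1/2$.

When $d=\Omega(\ln n)$, these conclusions hold for all $k=n^{o(1)}$ and every $t$-supported score, and $t$ may depend on $n$.

**Corollary 2.5 (Different ratios cannot both be served).** Let $\theta_0\ne\theta_1$ and $k\le(\ln n)^{O(1)}$. For every $d(n)$ and all fixed $t,p,q$, the overall expected AUROC of M-Rank is at most $3/4+o(1)$. In the successful case of Theorem 2.4(i), $\mathcal B_\rho\to0$ in probability for every fixed $0<\rho\le1/4$.

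### 2.2 Below the window: a lower bound for all local scores

**Theorem 2.6 (Local scores are at chance).** Let $k\le(\ln n)^{O(1)}$. Every $r$-local score satisfies $\mathcal A_\ell(F)\to1/2$ in each of the following cases:

a) $d\le(\ln n)^{1/3}$ and $r\le(\ln n)^{O(1)}$;

b) $d=o(\ln n)$ and $r$ is fixed.

The GMM experiments of [MZ24] use $t=\log n$. For at most polylogarithmic $k$ and fixed $p,q$, Theorems 2.4 and 2.6 show that this choice is asymptotically at chance when $d\le(\ln n)^{1/3}$ and when $d=\Omega(\ln n)$.

### 2.3 Above the window: polynomial degree, and a remedy

Let $\mathsf{Hub}(v)$ be the largest in-degree of an out-neighbor of $v$. This score is $2$-local and takes linear time to compute. It is one round of Kleinberg's hub score [Kle99], with a maximum in place of a sum.

**Theorem 2.7 (High dimension).** Let $d/\ln n\to\infty$ and $\Delta>|\sigma_{0,1}-\sigma_{1,1}|$. Let $k=n^{\kappa+o(1)}$ with $\kappa\in[0,1)$ fixed.

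i) With probability $1-o(1)$, $G$ has an $(\alpha,0)$-MCPC structure for every $\alpha<2$.

ii) Every $1$-supported score has $\mathcal A_\ell\to1/2$ if $\kappa<1/(2\theta_\ell+1)$, and $\mathcal A_\ell\to1$ if $\kappa>1/(2\theta_\ell+1)$.

iii) Suppose $\kappa=0$, and fix $a$ with $\max_\ell 1/(2\theta_\ell+1)<a<1/3$. With probability $1-o(1)$, the set $\{v:\mathsf{Hub}(v)\ge n^a\}$ differs from the union of the cores in $o(n)$ vertices. Ranking this set first, in uniformly random order, gives $\mathcal A_0,\mathcal A_1\to1$, and $\mathcal B_\rho\to1$ in probability for every fixed $\rho\in(0,1]$.

For example, take $d=k=\lceil\ln^2n\rceil$. Then $G$ meets the requirements on $k$, $\alpha$ and $\beta$ in the block-model guarantee [MZ24, Theorem 2.6]. Nevertheless, the proof of (ii) shows that N-Rank gives almost every core vertex the score $0$. Under the assumption $\theta_\ell\ge1.1$ of [MZ24], the value $a=0.32$ always works in (iii).

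## 3 Conclusion

On sparse $k$-NN graphs of the concentric GMM, an MCPC structure does not suffice for relative centrality to find the cores. With fixed parameters, the dimension must also match the variance ratio. Several questions remain.

1. We do not settle $t=\log n$ for $(\ln n)^{1/3}<d=o(\ln n)$.
2. Does some score of bounded radius find the cores whenever $d=\Theta(\ln n)$?
3. Our results are asymptotic, and $\delta_\ell/d_\ell^*$ decays slowly. For $n=2000$, $k=20$ and $\theta=3$, as simulated in [MZ24] with $d=20$, the formulas give $d^*\approx37$ and $\delta\approx120$. The theorems make no claim at that size. Finite-sample versions, and versions for unequal blocks, would be useful.

## A Structures and proofs in the concentric GMM

Positive constants $c,C$ may change from line to line and do not depend on $n,d,k$. "With high probability" means with probability $1-o(1)$. We identify a Gaussian measure with its density and write $\mu=N(0,I_d)$.

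**Preliminary bounds.**

**Fact A.1 (Overlap of Gaussians).** Let $\nu=N(m,vI_d)$, with $v$ in a fixed compact subset of $(0,\infty)$. Then
$$\mathsf{ov}:=\int\sqrt{\mu\nu}=\Big(\frac{2\sqrt v}{1+v}\Big)^{d/2}e^{-|m|^2/(4(1+v))}\le e^{-c(d(v-1)^2+|m|^2)}.$$
The set $T=\{\nu\le\mu\}$ satisfies $\nu(T)+\mu(T^c)\le\mathsf{ov}$. Also, $\mu\{\nu/\mu\ge\mathsf{ov}\}\le\sqrt{\mathsf{ov}}$.

*Proof.* The formula is a Gaussian integral. The other claims follow from $\min(\mu,\nu)\le\sqrt{\mu\nu}$ and from Markov's inequality for $\sqrt{\nu/\mu}$. ∎

**Fact A.2.** If the expected number of periphery vertices in $U_t$ is $o(n)$, then every $t$-supported score satisfies
$$\mathcal A_\ell(F)=\frac12+\frac{\mathbb E|U_t\cap V_{\ell,1}|}{2n}+o(1).$$

*Proof.* With high probability $u'\notin U_t$. In that case $u$ wins the comparison if $u\in U_t$, and ties otherwise. ∎

### A.1 Edges between two blocks

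Call an ordered pair of blocks (source, target) *special* if it is $(V_{\ell,0},V_{\ell,1})$ for some $\ell$. In a general pair, the source and target may coincide.

**Lemma A.3 (Edges reach few vertices).** Fix $\varepsilon>0$, and let $d\ge\varepsilon\ln n$ and $k=n^{o(1)}$. Consider an ordered pair of blocks. If it is special, assume also that $|d/d_\ell^*-1|\ge\varepsilon$. Then, for large $n$, the expected number of target vertices receiving an edge from the source is at most $n^{1-c}$.

*Proof.* Translate and scale so that the target has law $\mu$. The source then has law $\pi=N(m,\vartheta I)$ with $|m|^2=\Delta'd$. Here $\vartheta>0$ and $\Delta'\ge0$ are constants, and $\Delta'=0$ exactly when the blocks belong to the same community.

Put $s=\vartheta+\Delta'$ and
$$g(\gamma)=\tfrac12\big[-\ln(1-\gamma)-\gamma+s\gamma^2\big].$$
This function increases from $0$ to $\infty$ on $[0,1)$. For a small constant $\eta\le1/10$, choose $\gamma$ with $d\,g(\gamma)=(1-3\eta)\ln n$. Since $d\ge\varepsilon\ln n$, we have $\gamma\le1-c$ and $\gamma^2d\asymp\ln n$, with constants independent of $\eta$.

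*A ball containing the out-neighbors.* Let $\nu_x=N(\gamma x,(1-\gamma)I)$ and
$$L_x(y)=\ln\frac{\nu_x(y)}{\mu(y)}=-\frac d2\ln(1-\gamma)+\frac{\gamma|x|^2}2-\frac{\gamma|x-y|^2}{2(1-\gamma)}.$$
Under $\nu_x$, its mean and variance are
$$K(x)=d\,g(\gamma)+\tfrac{\gamma^2}2(|x|^2-sd),\qquad \gamma^2(1-\gamma)|x|^2+\tfrac{\gamma^2d}2\le2K(x).$$

Call $x$ *good* if $|K(x)-d\,g(\gamma)|\le\eta\ln n$. A bad point has $\big||x|^2-sd\big|\ge c\eta d$. By Bernstein's inequality, a source point is bad with probability at most $Cn^{-c\eta^2}$.

For good $x$, let $J(x)=\{y:L_x(y)\ge(1-5\eta)\ln n\}$, which is a ball centered at $x$. By Chebyshev's inequality, $L_x/\ln n\in[1-5\eta,1-\eta]$ with $\nu_x$-probability at least $1/2$. Hence $\mu(J(x))\ge n^{-1+\eta}/2$.

Except with probability $e^{-cn^\eta}$, this ball contains $k$ target points other than $x$, and so contains all out-neighbors of $x$. Moreover, every set $T$ satisfies
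$$\mu(J(x)\cap T)\le n^{-1+5\eta}\nu_x(T).\tag{1}$$

*The out-neighbors are atypical.* Averaging $\nu_x$ over $x\sim\pi$ gives $\bar\nu=N(\gamma m,(1-\gamma+\gamma^2\vartheta)I)$. Fact A.1 provides a set $T$ with
$$\bar\nu(T)+\mu(T^c)\le\exp\big(-c\gamma^2d\,[(1-\gamma\vartheta)^2+\Delta']\big).$$
The bracket is bounded below, uniformly in small $\eta$:

- If $\Delta'>0$, this is immediate.
- If $\vartheta\le1$, then $1-\gamma\vartheta\ge1-\gamma\ge c$.
- Otherwise the pair is special, $s=\vartheta=\theta_\ell$, and $g(1/\vartheta)=R_\ell$. The hypothesis keeps $g(\gamma)=(1-3\eta)R_\ell d_\ell^*/d$ away from $R_\ell$. So $\gamma$ stays away from $1/\vartheta$.

Thus $\bar\nu(T)+\mu(T^c)\le n^{-c_0}$, with $c_0>0$ independent of small $\eta$.

A target vertex receiving an edge from $x$ lies outside $T$, or lies in $J(x)\cap T$ with $x$ good, or else $x$ is bad or $J(x)$ has too few points. By (1), the expected number of such vertices is at most
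$$n^{1-c_0}+n^{1+5\eta-c_0}+kn\big(Cn^{-c\eta^2}+e^{-cn^\eta}\big).$$
Taking $\eta\le c_0/10$ proves the lemma. ∎

### A.2 Analysis of the window

**Lemma A.4 (The special pair).** Fix $\varepsilon\in(0,1)$. Let $k\to\infty$, $k=n^{o(1)}$ and $d/d_\ell^*\to1$. The expected number of vertices of $V_{\ell,1}$ receiving an edge from $V_{\ell,0}$ is $n-o(n)$ if $|d-d_\ell^*|\le(1-\varepsilon)\delta_\ell$. It is $o(n)$ if $|d-d_\ell^*|\ge(1+\varepsilon)\delta_\ell$.

*Proof.* Drop the index $\ell$. Normalize the core law to $\mu$ and the periphery law to $\pi=N(0,\theta I)$. Put
$$\tau=\sqrt{d/2},\quad \omega=\frac{\ln n-Rd}{\tau},\quad H=|\omega|+\sqrt{\ln k},\quad \Gamma=\frac{(\theta-1)^2\omega^2}{2(4\theta^2-6\theta+3)}.$$
Then $H\to\infty$, $H=o(\tau)$, and
$$\Gamma=(1+o(1))\frac{(d-d^*)^2}{\delta^2}\ln k.\tag{2}$$
We write $\approx$ for equality up to a factor $e^{o(H^2)}$, uniformly when all arguments are bounded by any fixed multiple of $H$.

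**Step 1: a change of measure.** Let $P=\pi\otimes\mu$. Let $Q$ be the law of $(X,Y)$ when $Y,Z\sim\mu$ are independent and $X=Y+\sqrt{\theta-1}\,Z$. The two laws have the same marginals. Define
$$A=\frac{|x|^2/\theta-d}{\sqrt{2d}},\qquad B=\frac{|y|^2-d}{\sqrt{2d}},\qquad W=\frac{|x|^2/\theta-|x-y|^2/(\theta-1)}{\sqrt{2d}}.$$
Then $dQ/dP=e^{Rd+\tau W}$. Under $Q$, the vector $\zeta=(A,B,W)$ is centered, with covariance
$$\Sigma=\begin{pmatrix}1&1/\theta&1/\theta\\1/\theta&1&1/\theta\\1/\theta&1/\theta&2/\theta\end{pmatrix}.$$
Let $f$ be its density under $Q$, and let $\varphi$ be the density of $N(0,\Sigma)$. Subscripts denote marginals. Gaussian regression shows that
$$\varphi(\,\cdot\mid a,w)\ \text{ is the density of }\ N\Big(\frac{a+(\theta-1)w}{2\theta-1},\ \frac{2\theta-2}{2\theta-1}\Big).\tag{3}$$

**Step 2: a local limit estimate.** We show that $f\approx\varphi$, and likewise for all marginals.

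Let $S$ be the Gram matrix of $(X,Y)$ divided by $d$, and let $S_0=\mathbb E_QS$. The vector $\zeta$ is a fixed invertible linear image of $\sqrt d(S-S_0)$. By Wishart's formula, the density of $S$ on positive definite matrices is proportional to
$$(\det S)^{(d-3)/2}\exp\big(-\tfrac d2\operatorname{tr}(S_0^{-1}S)\big).$$
In particular, $f$ is log-concave.

The function $\operatorname{tr}(S_0^{-1}S)-\ln\det S$ has a nondegenerate minimum at $S_0$. For $|\zeta|=o(\sqrt d)$, Taylor expansion gives
$$\ln f(\zeta)=\ln f(0)-\tfrac12\zeta^{\mathsf T}M\zeta+O\big((|\zeta|+|\zeta|^3)/\sqrt d\big)$$
with a fixed matrix $M$. The central limit theorem forces $M=\Sigma^{-1}$ and $f(0)\to\varphi(0)$. This proves $f\approx\varphi$.

By log-concavity along rays, $f(\zeta)\le Ce^{-cK'H|\zeta|}$ for $|\zeta|\ge K'H$, with $c$ independent of the fixed number $K'$. Taking $K'$ large makes these tails negligible when coordinates are integrated out. This proves the claim for marginals. It also bounds $f$ and its marginals by $e^{o(H^2)}$ everywhere.

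**Step 3: neighbor balls.** Under $P$, the density of $\zeta$ is $e^{-Rd-\tau w}f(a,b,w)$. We have
$$\begin{aligned}I(a,b,w)&:=\int_w^\infty e^{-Rd-\tau w'}f(a,b,w')\,dw'\approx\tau^{-1}e^{-Rd-\tau w}\varphi(a,b,w),\\ I(a,w)&:=\int_w^\infty e^{-Rd-\tau w'}f_{AW}(a,w')\,dw'\approx\tau^{-1}e^{-Rd-\tau w}\varphi_{AW}(a,w).\end{aligned}\tag{4}$$
To see this, split each integral at $w+H\sqrt{H/\tau}$. The first interval has length $o(H)$, so the density there is $\approx$ its Gaussian value at $w$. The remaining part has relative exponential weight $\exp(-H^2\sqrt{\tau/H})$. This is negligible, because the Gaussian value is $e^{-O(H^2)}$.

If $A(x)=a$, then $\{y:W(x,y)\ge w\}$ is a ball centered at $x$. By rotation invariance, its $\mu$-mass is
$$I(a,w)/f_A(a)=(n\tau)^{-1}e^{\tau(\omega-w)+O(H^2)}.$$

Fix a large constant $K$, and call $x$ *regular* if $|A(x)|\le KH$. For regular $x$, let $J^+(x)$ and $J^-(x)$ be the balls centered at $x$ of $\mu$-mass $2k/n$ and $k/(2n)$. By the last display and monotonicity, their thresholds satisfy
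$$w^\pm(a)=\omega+O\big((H^2+\ln d)/\tau\big)=\omega+o(H).\tag{5}$$

**Step 4: how often a typical core point is covered.** Let $\lambda^\pm(y)$ be the expected number of regular periphery points $x$ with $y\in J^\pm(x)$. Suppose that $b=B(y)$ satisfies $|b|\le\sqrt H$. A core point has this property with high probability, and it implies $f_B(b)\approx1$.

By (4), $I(a,b,w^\pm)\approx I(a,w^\pm)\,\varphi(b\mid a,w^\pm)$. By the definition of the balls, $I(a,w^\pm)=2^{\pm1}(k/n)f_A(a)$. Rotation invariance and (5) now give
$$\lambda^\pm(y)=\frac n{f_B(b)}\int_{|a|\le KH}I(a,b,w^\pm(a))\,da\approx k\int_{|a|\le KH}\varphi_A(a)\,\varphi(0\mid a,\omega)\,da.$$

The integrand is a Gaussian function of $a$, of constant width and centered at $O(|\omega|)$. For large $K$, we may therefore extend the integral to $\mathbb R$. By (3), it is then the density at $0$ of a normal variable with mean $(\theta-1)\omega/(2\theta-1)$ and variance
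$$\frac1{(2\theta-1)^2}+\frac{2\theta-2}{2\theta-1}=\frac{4\theta^2-6\theta+3}{(2\theta-1)^2}.$$
Consequently,
$$\lambda^\pm(y)=k\,e^{-\Gamma+o(H^2)}.\tag{6}$$

**Step 5: outside the window.** By (2), $\Gamma\ge(1+\varepsilon)\ln k$ for large $n$. Thus $H^2=O(\Gamma)$, and (6) gives $\lambda^+(y)\to0$. In expectation, the balls $J^+(x)$ cover $o(n)$ core points.

Any other edge from the periphery starts at an irregular point, or at a regular $x$ for which $J^+(x)$ has fewer than $k$ core points. These events have probability at most $2e^{-cK^2H^2}\le2k^{-2}$ and $e^{-k/4}$, respectively. They account for at most $nk(2k^{-2}+e^{-k/4})=o(n)$ edges in expectation.

**Step 6: inside the window.** Now $\Gamma\le(1-\varepsilon)\ln k$ and $H^2=O(\ln k)$, so $\lambda^-(y)\to\infty$. The number of balls $J^-(x)$ covering $y$ is binomial. Hence all but $o(n)$ core points are covered, in expectation. It remains to show that only $o(n)$ covering pairs fail to be edges.

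Let $\mu'$ be the law of any of the three blocks other than this core, and put $\pi'=\mu'*N(0,(\theta-1)I)$. On $J^-(x)$ we have $Rd+\tau W\ge\ln n-o(d)$, by (5). Therefore
$$n\mu'(J^-(x))\le e^{o(d)}\int e^{Rd+\tau W(x,y)}\,d\mu'(y)=e^{o(d)}\frac{\pi'(x)}{\pi(x)}.$$
The Gaussian $\pi'$ has either variance $2\theta-1\ne\theta$ or a center of norm $\Omega(\sqrt d)$. By Fact A.1, the right side is $o(1)$ for all three blocks, outside a set of $x$ of $\pi$-measure $e^{-cd}$.

Condition on a regular $x$ outside that set, and on a core point $y\in J^-(x)$. The number of other sample points in $J^-(x)$ is a sum of independent indicators with mean at most $k/2+o(1)$. It is below $k$ except with probability $e^{-ck}$, and then $x\to y$ is an edge.

Each regular $x$ covers $k/2$ core points in expectation. So the expected number of covering pairs that are not edges is at most $nk(e^{-ck}+e^{-cd})=o(n)$. ∎

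### A.3 Proof of Theorem 2.6

We may assume $r\ge1$. Take a core vertex $u$ and a periphery vertex $u'$, at positions $x$ and $x'$. We couple their rooted $r$-neighborhoods to two independent, identically distributed rooted graphs. Symmetry then gives AUROC $1/2$, up to the failure probability of the coupling.

Put the origin at $\mathbf c_0$. Fix $M$, and let $\Omega_j$ be the ball of radius $(M+j)\sqrt d$ about the origin. By Markov's inequality, $x,x'\in\Omega_0$ with probability $1-O(M^{-2})$. We work on this event and let $M\to\infty$ at the end. Constants below may depend on $M$.

On $\Omega_3$, each block density $\phi_i$ satisfies
$$e^{-Cd}\le\phi_i\le e^{Cd},\qquad|\nabla\ln\phi_i|\le C\sqrt d.\tag{7}$$
A ball of radius $s\sqrt d$ has volume between $(2s)^d$ and $(Cs)^d$. Let $G_i$ be the $k$-NN graph of block $i$ alone. The four graphs $G_i$ are independent and identically distributed, because translation and scaling preserve nearest neighbors.

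**Edges are short.** Put $L=k+\ln n$ and $h=K_0\sqrt d\,(L/n)^{1/d}$, with $K_0$ a large constant. In both cases of the theorem, $rh=o(\sqrt d)$.

The set $\Omega_2$ has an $h/2$-net of size at most $(C\sqrt d/h)^d\le n$. For each block, the ball of radius $h/2$ about a net point has mass at least
$$e^{-Cd}(h/\sqrt d)^d\ge16e^dL/n.\tag{8}$$
By Chernoff's bound and a union bound, with high probability every open ball of radius $h$ centered in $\Omega_2$ contains more than $k$ points of each block. This implies:

$(*)$ Every edge of $G$ or of any $G_i$ with an endpoint in $\Omega_1$ is shorter than $2h$.

Indeed, for an edge $y\to y'$, the open ball about $y$ of radius $|y-y'|$ contains at most $k$ vertices of that graph. If $|y-y'|\ge2h$, it contains the ball of radius $h$ about $y$. It also contains the ball of radius $h$ about the point of the segment at distance $h$ from $y'$. One of these two centers lies in $\Omega_2$, a contradiction.

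Let $U$ and $U'$ be the balls of radius $(2r+8)h$ about $x$ and $x'$. Whether $y\to y'$ is an edge depends only on the points within distance $|y-y'|$ of $y$. Hence two point sets that satisfy $(*)$ and agree on $U$ give the same $r$-neighborhood of $x$.

**Case (a).** The expected number of points in $U$, even with its radius doubled, is at most
$$N=(Cr)^dL=\exp\big(O((\ln n)^{1/3}\ln\ln n)\big).$$
In particular, $U$ and $U'$ are disjoint with high probability. By (7), the relative variation of the total intensity on either ball is
$$O(rh\sqrt d)\le\exp\big(-\tfrac12(\ln n)^{2/3}\big)=o(1/N).$$

Condition on $x,x'$. Replacing the binomial counts in $U\cup U'$ by Poisson counts costs $O(N^2/n)$ in total variation. Replacing the intensity on each ball by its value at the center costs at most the $L^1$ distance between the intensities, which is $o(1)$.

Extend the two resulting homogeneous Poisson processes independently to $\mathbb R^d$, and add the respective roots. Their intensities are at least $ne^{-Cd}$, so the proof of $(*)$ applies to them too. Their rooted $r$-neighborhoods are independent, and by scaling their law does not depend on the intensity. This is the required coupling.

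**Case (b).** By case (a) and passage to subsequences, we may assume $d>(\ln n)^{1/3}$. Then $L=e^{o(d)}$. Let $i$ be the block of $u$. It suffices to show that $u$ has the same $r$-neighborhood in $G$ and $G_i$ with high probability. The same argument applies to $u'$.

By Fact A.1, with high probability $\phi_{i'}(x)\le e^{-cd}\phi_i(x)$ for all $i'\ne i$. Condition on such an $x$. By (7), each density on $U$ is within a factor $e^{\pm\eta}$ of its value at $x$, where $\eta=O(h\sqrt d)=o(d)$.

Choose $\varrho$ so that a ball of radius $\varrho$ has volume $16Le^\eta/(n\phi_i(x))$. By (8), $\varrho\le h$. Every ball of radius $\varrho$ inside $U$ has

- $\phi_i$-mass at least $16L/n$;
- expected sample count at most $64Le^{2\eta}=e^{o(d)}$;
- expected count from the other blocks at most $e^{-cd+o(d)}$.

By the first property and a union bound, with high probability every sample point within $(2r+4)h$ of $x$ has $k$ other points of block $i$ within distance $\varrho$. Together with $(*)$, this shows that all edges incident to the $r$-neighborhood of $u$, in $G$ or in $G_i$, have length at most $\varrho$.

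Consider chains of distinct sample points that start at $x$, take at most $r+2$ steps of length at most $\varrho$, and end outside block $i$. By the other two properties, their expected number is at most
$$(r+2)\,e^{(r+2)o(d)-cd}=o(1).$$
If there is no such chain, every point involved in determining the $r$-neighborhood belongs to block $i$. The neighborhoods in $G$ and $G_i$ then coincide. ∎

### A.4 Proof of Theorem 2.4 and Corollary 2.5

It is enough to prove each limit along a further subsequence of any given subsequence. If $d=o(\ln n)$, Theorem 2.6(b) applies. So assume $d\ge\varepsilon'\ln n$ for some $\varepsilon'>0$. From here on we use only that $k=n^{o(1)}$ and that $F$ is $t$-supported.

Let $S$ be the set of heads of edges whose pair of blocks is not special. Lemma A.3 gives $\mathbb E|S|=O(n^{1-c})$. Every periphery vertex of $U_t$ lies in $S$, so Fact A.2 applies.

For (i), suppose first that $d/d_\ell^*$ stays away from $1$. This is outside the window, since $\delta_\ell=o(d_\ell^*)$, and Lemma A.3 gives $\mathbb E|U_1\cap V_{\ell,1}|=o(n)$. If instead $d/d_\ell^*\to1$, Lemma A.4 gives both conclusions.

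For (ii), choose $k'\to\infty$ so slowly that $k'=n^{o(1)}$ and $|d-d_\ell^*|$ is at least twice the value of $\delta_\ell$ for $k'$. The set $U_1$ only grows with $k$, so the bound just proved for $k'$ applies.

For (iii), let $v\in U_t$. There is a walk $v''\to v'\to v$. If $v\notin S$, then $v'$ is a periphery vertex of positive in-degree, so $v'\in S$. Hence $|U_t|\le(k+1)|S|$, which has expectation $o(n)$. This proves the theorem.

If $\theta_0\ne\theta_1$, then $|d_0^*-d_1^*|=\Omega(\ln n)$. Along a subsequence, one fixed $\ell$ therefore has $|d-d_\ell^*|=\Omega(\ln n)$ and $\mathcal A_\ell\to1/2$. This gives the bound $3/4+o(1)$.

In the successful case of (i), $U_1$ differs from one core in $o(n)$ vertices with high probability. The top $4\rho n\le n$ positions then contain only $o(n)$ vertices outside that core. ∎

### A.5 Proof of Theorem 2.7

**Part (i).** Since $d/\ln n\to\infty$, with high probability all squared pairwise distances are within $o(d)$ of their means. For points with variances $\sigma$ and $\sigma'$, the mean is $(\sigma+\sigma')d$ within a community and $(\sigma+\sigma'+\Delta)d$ across communities.

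By the assumption on $\Delta$, every point is closer to all points of its own community's core than to any point of the other three blocks. As $k<n$, all its edges end in that core. Each core therefore has $\mathsf{CC}=1$, each periphery has $\mathsf{CC}=-1$, and there are no inter-community edges.

**A description of the edges.** Fix a community and normalize its core to $\mu$. Its two blocks have variances $\vartheta\in\{1,\theta\}$. Put $s=\sqrt{d\ln n}$ and
$$z(y)=\frac{d-|y|^2}{s},\qquad D(x,y)=\frac{|x|^2+d-|x-y|^2}{s}=z(y)+\frac{2x\cdot y}{s}.$$
The out-neighbors of $x$ are the $k$ core points $y\ne x$ with the largest values of $D(x,y)$.

Suppose $|x|^2=(\vartheta+o(1))d$. For fixed $u\in\mathbb R$ and $\lambda=u\sqrt{\ln n/d}$,
$$\ln\mathbb E_{Y\sim\mu}\,n^{uD(x,Y)}=\lambda d-\frac d2\ln(1+2\lambda)+\frac{2\lambda^2|x|^2}{1+2\lambda}=(1+2\vartheta+o(1))u^2\ln n.$$
We use the following case of the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6]. If $v>0$ and $\ln\mathbb E\,n^{uD_n}=(vu^2+o(1))\ln n$ for every $u$, then $\Pr[\pm D_n\ge\xi]=n^{-\xi^2/(4v)+o(1)}$ for every fixed $\xi\ge0$. Applying it to $D(x,Y)$ and to $z(Y)=D(0,Y)$ gives
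$$\mu\{D(x,\cdot)\ge\xi\}=n^{-\xi^2/(4+8\vartheta)+o(1)},\qquad\mu\{|z|\ge\xi\}=n^{-\xi^2/4+o(1)}.\tag{9}$$
In particular, with high probability every point of the community satisfies $\big||x|^2/\vartheta-d\big|\le3s$. The first estimate is uniform over such points, since it holds along every sequence of them.

Put $\xi_\vartheta=\sqrt{(4+8\vartheta)(1-\kappa)}$ and fix a small $\eta>0$. By (9), Chernoff's bound and a union bound, the following hold with high probability for every $x$ of variance $\vartheta$ and every core point $y\ne x$:
$$x\to y\ \Longrightarrow\ D(x,y)\ge\xi_\vartheta-\eta,\tag{10}$$
$$\kappa>0\ \text{ and }\ D(x,y)\ge\xi_\vartheta+\eta\ \Longrightarrow\ x\to y.\tag{11}$$

For fixed $y$ with $|z(y)|\le3$ and $X\sim N(0,\vartheta I)$, the variable $D(X,y)$ is normal with mean $z(y)$ and variance $(4\vartheta+o(1))/\ln n$. Thus, for bounded $\xi\ge z(y)$, the number of other points of that block with $D(x,y)\ge\xi$ is binomial with mean
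$$n^{1-(\xi-z(y))^2/(8\vartheta)+o(1)}.\tag{12}$$

**Part (ii).** A core point has $|z(y)|\le\eta$ with high probability. At $\xi=\xi_\vartheta\pm\eta$, the exponent in (12) is then
$$\frac{(2\vartheta+1)\kappa-1}{2\vartheta}+O(\eta).$$
If $\kappa<1/(2\theta+1)$ and $\eta$ is small, this is negative for both blocks. By (10), $y$ has in-degree zero with high probability. If $\kappa>1/(2\theta+1)$, it is positive for $\vartheta=\theta$. By (11), $y$ has positive in-degree with high probability. Part (i) and Fact A.2 finish the proof.

**Part (iii).** Now $\xi_\vartheta^2=4+8\vartheta\ge12$, so $\xi_\vartheta-\eta>3$. Put $z_\vartheta=2/\sqrt{2\vartheta+1}$. Completing the square gives
$$1-\frac{(\xi_\vartheta-z)^2}{8\vartheta}=\frac{z^2}4-\frac{2\vartheta+1}{8\vartheta}(z-z_\vartheta)^2.\tag{13}$$
Combined with (10) and (12), this has two consequences, each holding with high probability.

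First, by Chernoff's bound, every core point $y$ has in-degree at most $n^{z(y)^2/4+O(\eta)}$.

Second, split $[-3,3]$ into intervals of length at most $\eta$. Consider the pairs that satisfy the inequality in (10), with $x$ of variance $\vartheta$ and $z(y)$ in the interval containing $z$. By (9) and (13), their expected number is at most $n^{1-(z-z_\vartheta)^2/4+O(\eta)}$. So all but $o(n)$ edges from that block end at points with $|z(y)-z_\vartheta|\le C\sqrt\eta$.

For the periphery, $z_\theta^2/4=1/(2\theta+1)$. The two statements give
$$\mathsf{Hub}(v)\le n^{1/(2\theta+1)+O(\sqrt\eta)}$$
for all but $o(n)$ periphery vertices.

For the core, $z_1^2/4=1/3$. By (9), all but $o(n)$ of its edges end in a set of at most $n^{2/3+C'\sqrt\eta}$ points. The points of this set with in-degree below $n^{1/3-2C'\sqrt\eta}$ receive $o(n)$ edges in total. Hence
$$\mathsf{Hub}(v)\ge n^{1/3-2C'\sqrt\eta}$$
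for all but $o(n)$ core vertices.

For small $\eta$, the threshold $n^a$ lies between these bounds in both communities. The selected set is therefore the union of the cores up to $o(n)$ vertices, which gives AUROC $1-o(1)$. The claim about balancedness follows from the law of large numbers for sampling without replacement. ∎
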